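# Stochastic Bilevel Optimization without a Lipschitz Upper Level: Tight Bounds from $\epsilon^{-4}$ to $\epsilon^{-11}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex–strongly-convex bilevel optimization with gradient noise of bounded $p$-th moment, $p\in(1,2]$. Standard analyses assume that the upper-level function is Lipschitz in the lower-level variable. We show that removing this assumption changes the optimal stochastic first-order oracle (SFO) complexity of finding an $\epsilon$-stationary point to
$$\Theta\Big(\kappa^{\frac{10p-4}{p-1}}\sigma^{\frac{p}{p-1}}\epsilon^{-\frac{7p-3}{p-1}}\Big),$$
where $\kappa$ is the condition number and $\sigma$ is the noise level. The lower bound holds even when the upper-level function is a known quadratic. Under bounded variance the rate is $\epsilon^{-11}$ instead of $\epsilon^{-6}$. More generally, let $\Gamma\in[0,\infty]$ bound the upper-level gradient in the lower-level variable, evaluated at lower-level solutions. The complexity is then
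$$\Theta\Big(\epsilon^{-\frac{3p-2}{p-1}}+\min\{\Gamma,\epsilon^{-1}\}^{\frac{3p-1}{p-1}}\,\epsilon^{-\frac{4p-2}{p-1}}\Big),$$
uniformly in $\Gamma$ and without logarithmic factors. In particular, the rate of minimax problems, which have $\Gamma=0$, is attainable exactly when $\Gamma=\mathcal O(\epsilon^{p/(3p-1)})$.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^{d_x}}\ \varphi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}$$
where $f$ and $g$ are smooth and $g$ is strongly convex in $y$. The algorithm receives unbiased gradients whose noise has a bounded $p$-th moment.

For $p=2$, fully first-order methods [11, 4] reach an $\epsilon$-stationary point, the best of them in $\tilde{\mathcal O}(\epsilon^{-6})$ calls. Kwon, Kwon and Lyu [10] proved a matching lower bound for a restricted oracle. Gu, Wu and Yang [7] and Pan and Yang [13] did so for the standard oracle. Zhang et al. [15] also matched the dependence on the condition number, up to logarithms.

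For $p\in(1,2]$, Liu and Luo [12] gave two normalized methods. N²SBA solves (1) in $\tilde{\mathcal O}(\epsilon^{-(4p-2)/(p-1)})$ calls, and N²SGDA solves the minimax case $g=-f$ in $\tilde{\mathcal O}(\epsilon^{-(3p-2)/(p-1)})$ calls.

These two results concern disjoint classes of problems. The bilevel theorem requires $f$ to be $C_f$-Lipschitz in $y$, as is customary since [6]. The minimax theorem requires $f$ to be strongly concave in $y$ on all of $\mathbb R^{d_y}$, and no such function is Lipschitz. This raises two questions. Can the bilevel theorem be freed of the Lipschitz assumption? How far beyond minimax problems does the faster rate extend?

We answer both through the *misalignment* of the two levels, a bound
$$\sup_x\|\nabla_yf(x,y^*(x))\|\le\Gamma .$$
Minimax problems have $\Gamma=0$, the usual assumption gives $\Gamma=C_f$, and $\Gamma=\infty$ assumes nothing. Small values arise when $f=\pm g+\Gamma r$ with $r$ smooth and $1$-Lipschitz, as in nearly zero-sum games. We determine the complexity for every $\Gamma$ (Table 1).

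- **The Lipschitz assumption cannot be removed at the same rate.** For $\Gamma=\infty$, the exponent of $1/\epsilon$ rises from $\frac{4p-2}{p-1}$ to $\frac{7p-3}{p-1}$. With exact gradients it rises from $2$ to $3$.
- **The minimax rate extends exactly to $\Gamma\asymp\epsilon^{p/(3p-1)}$.** For $p=2$ this threshold is $\epsilon^{2/5}$. The best previous bound [15] gives $\epsilon^{1/2}$.
- **For every fixed $\Gamma\in(0,\infty]$ and small $\epsilon$, our bounds match in all parameters.** As a special case, the leading term of the N²SBA bound is optimal apart from its logarithms.

**Table 1.** SFO complexity, with the remaining parameters fixed. Here $q=p/(p-1)$.

| Reference | Upper level | Complexity | $p$ |
|---|---|---|---|
| N²SGDA [12] | $f=-g$ | $\tilde{\mathcal O}(\epsilon^{-2-q})$ | $(1,2]$ |
| N²SBA [12] | $C_f$ constant | $\tilde{\mathcal O}(\epsilon^{-2-2q})$ | $(1,2]$ |
| [12, Theorem 3.3] | $C_f$ constant | $\Omega(\epsilon^{-2-q})$ | $(1,2]$ |
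| [7, 13, 15] | $C_f$ constant | $\Omega(\epsilon^{-6})$ | $2$ |
| [15, Theorem 3.2] | $C_f<\infty$ | $\tilde{\mathcal O}\big((1+C_f)(\epsilon^{-4}+C_f^4\epsilon^{-6})\big)$ | $2$ |
| Corollary 4.1 | $\Gamma\in[0,\infty]$ | $\Theta\big(\epsilon^{-2-q}+\min\{\Gamma,\epsilon^{-1}\}^{1+2q}\epsilon^{-2-2q}\big)$ | $(1,2]$ |
| Corollary 4.2 | smooth only | $\Theta(\epsilon^{-3-4q})$ | $(1,2]$ |

The closest lower bound is that of Zhang et al. [15]. Let $\rho$ be the Hessian Lipschitz constant of $g$, let $\mu$ be its strong convexity modulus, and let $L_f$ be the smoothness of $f$. After rescaling, their result covers $1\le\rho C_f/(\mu L_f)\le\kappa^2$, and they leave larger values at fixed $\kappa$ open. The case $\Gamma=\infty$ needs this ratio to be of order $1/\epsilon$. We reach that range with a new hard function, built from a randomized binary search. At sufficiently small $\epsilon$, this also settles their question for the term due to lower-level noise.

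**Paper Organization.** Section 2 states the assumptions. Section 3 presents the algorithm, its guarantee and the lower bound. Section 4 derives the optimal rates, and Section 5 lists what remains open. All proofs are in the appendices.

## 2 Preliminaries

Write $v(x):=\nabla_yf(x,y^*(x))$.

**Assumption 2.1.** For constants $L_f,L_g,\rho,\mu,\Delta>0$ and $R_0,C_0\ge0$:

(a) $f$ is twice continuously differentiable and has an $L_f$-Lipschitz gradient.

(b) $g$ has an $L_g$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and is $\mu$-strongly convex in $y$.

(c) At the initial point, $\varphi(0)-\inf\varphi\le\Delta$, $\|y^*(0)\|\le R_0$ and $\|v(0)\|\le C_0$.

(d) $\|v(x)\|\le\Gamma$ for all $x$, where $\Gamma\in[0,\infty]$.

**Assumption 2.2.** An SFO call at $(x,y)$ draws fresh samples $\xi,\zeta$. It returns unbiased estimates $\nabla F(x,y;\xi)$ and $\nabla G(x,y;\zeta)$ of $\nabla f(x,y)$ and $\nabla g(x,y)$, with
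$$\mathbb E\|\nabla F-\nabla f\|^p\le\sigma_f^p,\qquad \mathbb E\|\nabla G-\nabla g\|^p\le\sigma_g^p .$$

**Definition 2.1.** The complexity $\mathsf Q(\epsilon,\Gamma)$ is the least $Q$ with the following property. In all dimensions, some adaptive randomized algorithm that knows the constants and makes at most $Q$ calls returns $\hat x$ with $\mathbb E\|\nabla\varphi(\hat x)\|\le\epsilon$ on every instance satisfying Assumptions 2.1 and 2.2.

We set $\kappa=L_g/\mu$, $\beta=\rho/\mu$ and $q=p/(p-1)$. The bounds are stated in terms of
$$\bar\Gamma:=\min\Big\{\Gamma,\frac{\kappa L_f\Delta}{\epsilon}\Big\},\qquad N:=\frac{\kappa^2\beta\bar\Gamma\Delta}{\epsilon^2},\qquad B:=\Big(\frac{\kappa^2\beta\bar\Gamma^2\sigma_g}{\mu\epsilon^2}\Big)^q.\tag{2}$$
A subscript $p$ on $\mathcal O$, $\Omega$ or $\Theta$ means that the hidden constant depends only on $p$.

Implicit differentiation [6] gives
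$$\nabla\varphi(x)=\nabla_xf(x,y^*(x))+W(x)v(x),\qquad W(x):=-\nabla^2_{xy}g\,(\nabla^2_{yy}g)^{-1}\big|_{(x,y^*(x))}.\tag{3}$$

## 3 Anchored Normalized Bilevel Approximation

### 3.1 The Algorithm Design

We keep the normalized outer step of Liu and Luo [12], and use it for a second purpose. It limits the length of the trajectory to $2\Delta/\epsilon$ on every sample path. Within that distance $\|v\|=\mathcal O(\bar\Gamma)$, even if $\Gamma=\infty$.

The expensive part of (3) is the product $W(x)v(x)$. We estimate it in full only at occasional anchor points $\bar x$. Between anchors we apply $W(x)$ to the short vector $v(x)-v(\bar x)$, which is cheaper. This is the control variate idea of SVRG [9]. Products are estimated by linearly tilting the lower-level problem, as in [15].

**Solve$(x,b,\delta)$** approximately minimizes $g(x,y)+\langle b,y\rangle$. It starts at $y=0$ and takes stochastic gradient steps along $-(\nabla_yG(x,y;\zeta)+b)$ in two phases:

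- $K_1=\lceil\kappa\ln(1+(R_0+\kappa\|x\|+\|b\|/\mu)/\delta)\rceil$ steps of size $1/L_g$;
- $K_2=1+\lfloor(\sigma_g/(\mu\delta))^q\rfloor$ steps, the $k$-th of size $1/(\mu(\kappa+k))$.

**Product$(x,s,H)$** estimates $W(x)s$ for $\|s\|\le H$. Put
$$\tau=\frac{\mu\epsilon}{\kappa\beta H^2},\qquad\delta=\frac{\epsilon^2}{\kappa^2\beta H^2}.$$
Compute $y^0=\text{Solve}(x,0,\delta)$ and $y^1=\text{Solve}(x,\tau s,\delta)$. Let $\hat g^j$ be the mean of $1+\lfloor(\sigma_g/(\mu\delta))^q\rfloor$ samples of $\nabla_xG(x,y^j;\zeta)$. Return $(\hat g^1-\hat g^0)/\tau$.

Let $\Pi_H$ be the projection onto the centered ball of radius $H$. The parameters are
$$H_1=5\bar\Gamma,\quad H_2=\sqrt{\frac{L_f\epsilon}{\kappa\beta}},\quad L=4\kappa^2(L_f+\beta H_1),\quad\eta=\frac\epsilon L,\quad T=\Big\lceil\frac{L\Delta}{\epsilon^2}\Big\rceil,\quad m=\Big\lceil\frac{L_f}{\beta H_1}\Big\rceil .$$

> **Algorithm 1.** Set $x_0=0$. For $t=0,\dots,T-1$:
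>
> 1. Compute $y_t=\text{Solve}(x_t,0,\epsilon/(\kappa L_f))$.
> 2. Let $(\hat a_t,\hat v_t)$ be the $x$- and $y$-parts of the mean of $1+\lfloor(\kappa\sigma_f/\epsilon)^q\rfloor$ samples of $\nabla F(x_t,y_t;\xi)$.
> 3. If $m$ divides $t$, set $\bar v=\Pi_{H_1}\hat v_t$ and $\bar b=\text{Product}(x_t,\bar v,H_1)$.
> 4. Set $g_t=\hat a_t+\bar b+\text{Product}(x_t,\Pi_{H_2}(\hat v_t-\bar v),H_2)$.
> 5. Set $x_{t+1}=x_t-\eta g_t/\|g_t\|$, with $0/0=0$.
>
> Return $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.

If $\Gamma=0$, we omit Step 3 and use $g_t=\hat a_t$.

### 3.2 Convergence Analysis

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold, $\epsilon^2\le L_f\Delta$ and $C_0\le\kappa L_f\Delta/\epsilon$. Then Algorithm 1 satisfies $\mathbb E\|\nabla\varphi(\hat x)\|\le88\epsilon$. Its number of SFO calls is*
$$\mathcal O_p\bigg((1+N)B+\Big(\frac{\kappa^2L_f\Delta}{\epsilon^2}+N\Big)\Big[\kappa\Lambda+\Big(\frac{\kappa\sigma_f}{\epsilon}\Big)^q+\Big(\frac{\kappa L_f\sigma_g}{\mu\epsilon}\Big)^q\Big]\bigg),\tag{4}$$
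*where $\Lambda$ is the logarithmic factor defined in (7).*

Running the method with $\epsilon/88$ in place of $\epsilon$ shows that (4) also bounds $\mathsf Q(\epsilon,\Gamma)$.

### 3.3 The Lower Complexity Bound

Our main result is that no algorithm avoids the term $NB$.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. Let $\Gamma\in(0,\infty]$ and $\kappa\ge6$, and suppose that*
$$N\ge1/c_0,\qquad\epsilon N^{1/4}\le c_0\min\{\kappa\bar\Gamma,\ L_f\Delta/\epsilon\}.\tag{5}$$
*Then*
$$\mathsf Q(\epsilon,\Gamma)=\Omega_p\big(N(1+B)\big).$$
*In the hard instances $y^*(0)=0$ and $v(0)=0$, and $f$ is known to the algorithm. For finite $\Gamma$, the function $f$ is $\Gamma$-Lipschitz in $y$ everywhere. For $\Gamma=\infty$, it can be taken to be quadratic.*

The construction first adds a coordinate that must move a distance of order $\Delta/\epsilon$ before the gradient can be small. Over this distance $\|v\|$ grows to order $\bar\Gamma$. The objective can then have curvature of order $\kappa^2\beta\bar\Gamma$, enough for a zero-chain [2, 1] of length of order $N$.

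The difficulty is to realize that chain. In [7, 13] its revealed part is stored in $f$, which limits its curvature to order $\kappa^2L_f$. Here the whole chain must come from $y^*(x)$, while $\nabla^2g$ remains Lipschitz. The couplings of [7, 13] do this for a function that varies on a scale $r$ and has amplitude $\mathcal O(r^2)$. A standard chain of length $N$ has amplitude of order $Nr^2$.

Zhang et al. [15] address this with a recursive hierarchy and a partial Legendre transform. We instead use the expected cost of a randomized binary search for the first unrevealed coordinate. Each level of the search contributes a function with a single scale and a small enough amplitude, and receives its own lower-level coordinate. The resulting third derivatives form a geometric series, so no logarithm is lost.

## 4 Application to Nearly Minimax and Non-Lipschitz Problems

In this section $\kappa\ge6$, and all parameters other than $\epsilon$ and $\Gamma$ are fixed.

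**Corollary 4.1.** *Let $\sigma_f,\sigma_g>0$. For all sufficiently small $\epsilon$, uniformly over $\Gamma\in[0,\infty]$,*
$$\mathsf Q(\epsilon,\Gamma)=\begin{cases}\Theta\big(\epsilon^{-\frac{3p-2}{p-1}}\big),&\Gamma\le\epsilon^{\frac p{3p-1}},\\[2pt]\Theta\big(\Gamma^{\frac{3p-1}{p-1}}\epsilon^{-\frac{4p-2}{p-1}}\big),&\epsilon^{\frac p{3p-1}}\le\Gamma\le\epsilon^{-1},\\[2pt]\Theta\big(\epsilon^{-\frac{7p-3}{p-1}}\big),&\Gamma\ge\epsilon^{-1}.\end{cases}$$
*The same holds if Assumption 2.1(d) is replaced by the usual Lipschitz condition with $C_f=\Gamma$.*

For $p=2$ this reads $\Theta(\epsilon^{-4}+\min\{\Gamma,\epsilon^{-1}\}^5\epsilon^{-6})$. When $\Gamma$ is fixed, the dependence on every other parameter is sharp too.

**Corollary 4.2.** *Fix $\Gamma\in(0,\infty]$ and $\sigma_g>0$. Then $\mathsf Q(\epsilon,\Gamma)=\Theta_p(NB)$ for all sufficiently small $\epsilon$. In particular, if $L_f=L_g=\rho=\ell$, then*
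$$\mathsf Q(\epsilon,\infty)=\Theta_p\bigg(\frac{\kappa^4\ell\Delta^2}{\epsilon^3}\Big(\frac{\kappa^6\ell\Delta^2\sigma_g}{\epsilon^4}\Big)^{\frac p{p-1}}\bigg),\qquad \mathsf Q(\epsilon,\ell)=\Theta_p\bigg(\frac{\kappa^3\ell\Delta}{\epsilon^2}\Big(\frac{\kappa^4\ell\sigma_g}{\epsilon^2}\Big)^{\frac p{p-1}}\bigg).$$
*If instead $\sigma_f=\sigma_g=0$, then $\mathsf Q(\epsilon,\infty)$ lies between $\Omega(\epsilon^{-3})$ and $\mathcal O(\epsilon^{-3}\log\epsilon^{-1})$.*

The formula for $\mathsf Q(\epsilon,\ell)$ is the leading term of [12, Theorem 3.1] without its logarithms. For $p=2$ it was known up to logarithms [15]. The noiseless rate should be compared with $\tilde{\mathcal O}(\epsilon^{-2})$ under the Lipschitz assumption [4].

## 5 Conclusion and Future Work

One parameter, the misalignment $\Gamma$, connects the minimax and bilevel rates of Liu and Luo. The minimax rate persists up to $\Gamma\asymp\epsilon^{p/(3p-1)}$. The complexity then grows polynomially in $\Gamma$ until it saturates at $\Gamma\asymp1/\epsilon$.

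We have not optimized the power of $\kappa$ in the regimes where $NB$ does not dominate (4). In particular, our bound has a worse power of $\kappa$ than N²SGDA on minimax problems. Also, the lower bound for $\Gamma=\infty$ uses the fact that only $\varphi$, and not $f$, is assumed bounded below. If $f\ge0$, then $\|v(x)\|^2\le2L_f\varphi(x)$, so the misalignment is bounded on sublevel sets and our hard instance is excluded. High-probability guarantees and methods that adapt to an unknown $\Gamma$ are natural next steps.

## Appendix A. Supporting Lemmas

**Lemma A.1.** *For a fixed vector $a$ and a centered random vector $X$,*
$$\mathbb E\|a+X\|^p\le\|a\|^p+2\,\mathbb E\|X\|^p .$$
*Hence the mean of $M$ independent centered vectors, each with $p$-th moment at most $\sigma^p$, has expected norm at most $2\sigma M^{-1/q}$.*

*Proof.* The gradient of $\|\cdot\|^p$ is $(p-1)$-Hölder with constant $2^{2-p}p$ [14]. So $\|a+X\|^p$ exceeds its linearization at $a$ by at most $2\|X\|^p$. Take expectations. The second claim follows by induction and Jensen's inequality. ∎

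**Lemma A.2.** *Under Assumption 2.1, $y^*$ is $\kappa$-Lipschitz and $x\mapsto\nabla f(x,y^*(x))$ is $2\kappa L_f$-Lipschitz. Moreover, $\|W\|\le\kappa$ and $W$ is $4\kappa^2\beta$-Lipschitz.*

*Proof.* The Jacobian of $y^*$ is $W^\top$, whose norm is at most $L_g/\mu$. Hence $x\mapsto(x,y^*(x))$ is $2\kappa$-Lipschitz. As a function of $(x,y)$, the matrix $\nabla^2_{xy}g(\nabla^2_{yy}g)^{-1}$ has Lipschitz constant at most $\rho/\mu+L_g\rho/\mu^2\le2\kappa\beta$. ∎

**Lemma A.3** ([8, Lemma 7]). *For vectors $a$ and $b\ne0$, we have $\langle a,b\rangle/\|b\|\ge\|a\|-2\|a-b\|$.*

The inequality also holds for $b=0$ if its left side is read as zero.

## Appendix B. Proofs for the Upper Bound

The first lemma is a standard analysis of unclipped SGD under heavy tails; see [5] for results of this kind.

**Lemma B.1.** *The output of $\mathrm{Solve}(x,b,\delta)$ is within expected distance $3\delta$ of the minimizer of $g(x,\cdot)+\langle b,\cdot\rangle$.*

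*Proof.* The minimizer has norm at most $R_0+\kappa\|x\|+\|b\|/\mu$. Let $e$ denote the $p$-th moment of the distance to it, and put $s=\sigma_g/\mu$.

An exact gradient step of size $\eta'\le1/L_g$ contracts distances by the factor $1-\eta'\mu$. By Lemma A.1, a stochastic step therefore gives
$$e_{\rm new}\le(1-\eta'\mu)^pe+2(\eta'\sigma_g)^p .$$
The first phase ends with $e_0\le\delta^p+2\kappa^{1-p}s^p$. In the second phase,
$$(\kappa+k)^pe_k\le(\kappa+k-1)^pe_{k-1}+2s^p .$$
Telescoping gives $e_{K_2}\le\delta^p+2s^p(\kappa+K_2)^{1-p}\le3\delta^p$. Jensen's inequality finishes the proof. ∎

**Lemma B.2.** *If $\|s\|\le H$, then $\mathbb E\|\mathrm{Product}(x,s,H)-W(x)s\|\le11\epsilon$.*

*Proof.* Let $y_\tau$ minimize $g(x,\cdot)+\tau\langle s,\cdot\rangle$, and put $e=y_\tau-y^*(x)$. Then $\|e\|\le\tau H/\mu$. Taylor expansion at $(x,y^*(x))$ gives
$$-\tau s=\nabla^2_{yy}g\,e+r_y,\qquad\nabla_xg(x,y_\tau)-\nabla_xg(x,y^*(x))=\nabla^2_{xy}g\,e+r_x,$$
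with $\|r_x\|,\|r_y\|\le\rho\|e\|^2/2$.

The exact difference quotient is therefore $W(x)s+(W(x)r_y+r_x)/\tau$. Its error is at most $\kappa\rho\tau H^2/\mu^2=\epsilon$. Each of the two solves adds an expected error of at most $3L_g\delta/\tau=3\epsilon$. Each of the two sample means adds at most $2\mu\delta/\tau\le2\epsilon$. ∎

### The Proof of Theorem 3.1

*Confinement.* All iterates lie in the centered ball of radius $T\eta\le2\Delta/\epsilon$. On this ball, Lemma A.2 gives
$$\|v\|\le\min\{\Gamma,\ C_0+4\kappa L_f\Delta/\epsilon\}\le H_1 .$$
By (3) and Lemma A.2, $\nabla\varphi$ is $L$-Lipschitz there.

*Estimation error.* By Lemmas A.1 and B.1, the pair $(\hat a_t,\hat v_t)$ estimates $\nabla f(x_t,y^*(x_t))$ with expected error at most $5\epsilon/\kappa$. If $\Gamma=0$, this already bounds the error of $g_t$.

Otherwise, let $\bar x$ be the latest iterate at which Step 3 was executed. Then
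$$\|x_t-\bar x\|\le(m-1)\eta\le\frac{\epsilon}{4\kappa^2\beta H_1}.$$
Thus $\|v(x_t)-v(\bar x)\|$ is at most both $2H_1$ and $L_f\epsilon/(2\kappa\beta H_1)$. It is therefore at most their geometric mean, which is $H_2$. Now write
$$W(x_t)v(x_t)=W(\bar x)v(\bar x)+W(x_t)\big(v(x_t)-v(\bar x)\big)+\big(W(x_t)-W(\bar x)\big)v(\bar x).\tag{6}$$
The last term has norm at most $\epsilon$.

The two projections are nonexpansive, and they fix $v(\bar x)$ and $v(x_t)-v(\bar x)$ respectively. By Lemma B.2 and $\|W\|\le\kappa$, the first two terms of (6) are estimated with expected errors at most $(11+5)\epsilon$ and $(11+10)\epsilon$. Altogether,
$$\mathbb E\|g_t-\nabla\varphi(x_t)\|\le43\epsilon .$$

*Descent.* Smoothness and Lemma A.3 give
$$\varphi(x_{t+1})\le\varphi(x_t)-\eta\|\nabla\varphi(x_t)\|+2\eta\|g_t-\nabla\varphi(x_t)\|+L\eta^2/2 .$$
Summing over $t$ yields $\mathbb E\|\nabla\varphi(\hat x)\|\le\Delta/(\eta T)+86\epsilon+\epsilon/2\le88\epsilon$.

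*Cost.* Every solve has $K_1=\mathcal O(\kappa\Lambda)$, where
$$\Lambda:=\ln\Big(3+\Big(R_0+\frac{2\kappa\Delta}{\epsilon}\Big)\frac{\kappa^2\beta H_*^2}{\epsilon^2}+\frac{\kappa H_*}{\epsilon}\Big),\qquad H_*=\max\{H_1,H_2\}.\tag{7}$$
For $H=H_2$, Product uses $\delta=\epsilon/(\kappa L_f)$, the same accuracy as Step 1. So Steps 1, 2 and 4 cost a constant times the square bracket in (4), and they are run $T=\mathcal O(\kappa^2L_f\Delta/\epsilon^2+N)$ times.

Since $m\ge(L_f+\beta H_1)/(2\beta H_1)$, Step 3 is run $\mathcal O(1+N)$ times. Each run costs $\mathcal O_p(\kappa\Lambda+B)$. This proves (4). ∎

## Appendix C. Proofs for the Lower Bound

Hidden random directions and rare informative samples are standard tools from [2, 1]. The amplification $y^*\approx\kappa x$ is from [3]. Below, $\|\nabla^j\cdot\|$ is the operator norm of the $j$-th derivative. Constants in $\mathcal O(\cdot)$ are absolute unless we say otherwise.

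### C.1 A Zero-Chain from Binary Search

Fix $J\ge1$, and put $n=2^J$ and $w_k=2^{7k/8}$. The variable is $u=(u_1,\dots,u_{n-1})$, with blocks $u_i\in\mathbb R^d$. Given hidden unit vectors $e_i\in\mathbb R^d$, put $a_i=\langle e_i,u_i\rangle$ for $i<n$, and $a_n=0$.

**Profiles.** Fix four nonnegative $C^3$ functions on $\mathbb R$.

- $\omega(t)=140\int_1^t(r-1)_+^3(2-r)_+^3\,dr$. It equals $0$ for $t\le1$ and $1$ for $t\ge2$. Its derivative is symmetric about $3/2$ and increasing on $[1,3/2]$, so $\omega'\ge\min\{\omega,1-\omega\}$.
- $\phi$ is nonincreasing. Its derivative is at most $-1$ on $[-800,-2]\cup[2,4]$, and vanishes on $[-1,1]$ and outside $[-801,5]$.
- $\phi_*$ is nonincreasing. Its derivative is at most $-1$ on $[-2,2]$, and vanishes outside $[-3,3]$.
- $\chi$ vanishes on $(-\infty,100]$ and is constant on $[500,\infty)$. It satisfies $0\le\chi'\le1$, with $\chi'=1$ on $[200,400]$.

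Let $M=\sup\phi+\sup\phi_*+\sup\chi$. Note that $M\ge10$.

**The search.** A *node* of level $k\in\{0,\dots,J\}$ is a dyadic interval $I=\{(l-1)2^k+1,\dots,l2^k\}\subseteq\{1,\dots,n\}$. Its children are its two halves. Write $r(I)=\max I$ and $I^\circ=I\setminus\{r(I)\}$, and let $u_{I^\circ}$ collect the blocks indexed by $I^\circ$.

Let $\nu(i)$ be the exponent of the largest power of two dividing $i$. Each $i<n$ is the right endpoint of one node at each level $k\le\nu(i)$. It belongs to $I^\circ$ for one node at each level $k>\nu(i)$. For a node $I$ of level $k$,
$$\sum_{i\in I^\circ}w_{\nu(i)}^2=\sum_{j<k}2^{k-1-j}2^{7j/4}\le w_k^2.\tag{8}$$

The search starts at the root. At a node $I$ with children $I_L$ and $I_R$, it *tests* the index $i=r(I_L)$. It moves to $I_R$ with probability $\omega_i:=\omega(a_i/w_{\nu(i)})$, and to $I_L$ otherwise. Each $i<n$ is tested at exactly one node, whose level is $\nu(i)+1$.

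Let $\pi_I(u)$ be the probability of visiting $I$. To reach the leaf $\{i\}$ with $i\ge2$, the search must move right at the test of $i-1$. Hence
$$a_{i-1}\le1\quad\Longrightarrow\quad\pi_{\{i\}}=0.\tag{9}$$

**Costs.** Visiting a node $I$ of level $k$ costs
$$Z_I=w_k\Big[\phi\Big(\frac{a_{r(I)}}{w_k}\Big)+\chi\Big(\frac{\|u_{I^\circ}\|}{w_k}\Big)\Big].$$
Ending at the leaf $\{i\}$ costs a further $\phi_*(a_i)$. Entering a left child of level $k$ costs a toll $t_k$, defined by
$$m_0=M,\qquad t_k=m_k+M2^{15k/16},\qquad m_{k+1}=m_k+t_k+Mw_{k+1}.$$
Since $m_{k+1}/2^{k+1}=m_k/2^k+\mathcal O(2^{-k/16})$, both $m_k$ and $t_k$ are $\mathcal O(2^k)$.

Let $V_I$ be the expected cost of a search started at $I$, excluding the toll for entering $I$. Induction on the level $k$ of $I$ gives
$$0\le V_I\le m_k.\tag{10}$$

**The hard function.** For a radius $R\ge n$, put $\Xi(u)=1-\omega(\|u\|/R)$. Define
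$$\Phi_{-1}=\Xi\sum_{i=1}^n\pi_{\{i\}}\phi_*(a_i),\qquad \Phi_k=\Xi\sum_{I\text{ of level }k}\pi_I\big(Z_I+t_k\mathbf 1\{I\text{ is a left child}\}\big)\quad(0\le k\le J).$$
Their sum is $\Phi:=\sum_{k=-1}^J\Phi_k=\Xi\,V_{\rm root}$.

The first lemma says that each $\Phi_k$ has a single scale.

**Lemma C.1.** *There is an absolute constant $A\ge1$ such that, everywhere,*
$$\|\nabla^j\Phi_k\|\le A2^kw_k^{-j}\quad(0\le j\le3,\ -1\le k\le J),\qquad0\le\Phi\le An,\qquad\|\nabla\Phi\|\le An.$$

*Proof.* Fix $k\ge0$. For a node $I$ of level $l\ge k$, let $Y_I$ be the expected level-$k$ cost, including the toll, of a search continued from $I$. Let $S_l$ be the supremum of $w_k^j\|\nabla^jY_I(u)\|$ over all $u$, all $j\le3$ and all nodes of level $l$.

We have $S_k=\mathcal O(2^k)$. This uses that $\chi$ vanishes near zero, so the first three derivatives of $\chi(\|\cdot\|)$ are bounded independently of the dimension.

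At level $l+1$,
$$Y_I=(1-\omega_i)Y_{I_L}+\omega_iY_{I_R},\qquad\|\nabla^j\omega_i\|=\mathcal O(w_l^{-j}).$$
Apply the Leibniz rule. The terms in which $\omega_i$ is not differentiated form a convex combination. Every other term gains a factor $\mathcal O(w_k/w_l)$. Thus
$$S_{l+1}\le\big(1+\mathcal O(w_k/w_l)\big)S_l .$$
Since $\sum_{l\ge k}w_k/w_l=\mathcal O(1)$, we obtain $S_J=\mathcal O(2^k)$. Multiplication by $\Xi$ changes only the constant, because $R\ge w_k$.

The argument for $\Phi_{-1}$ is the same as for $\Phi_0$. The last two claims follow from (10) and from summing over $k$. ∎

From now on, $R=800An^2$.

**Lemma C.2.** *Let $\lambda\in[\frac1{400w_J},\frac1{100w_J}]$. If $a_{n-1}\le1$ or $\|u\|>R$, then $\|\nabla\Phi(u)+\lambda u\|\ge1/10$.*

*Proof.* If $\|u\|>R$, then $\lambda\|u\|\ge2An$, and the claim follows from Lemma C.1. So let $\|u\|\le R$, where $\Xi=1$ and $\nabla\Xi=0$. Suppose that $a_{n-1}\le1$ and $\|\nabla\Phi(u)+\lambda u\|<1/10$.

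*Step 1: the form of the gradient.* The $i$-th block of $\nabla\Phi(u)+\lambda u$ is $\lambda_iu_i-P_ie_i$. Writing $k(I)$ for the level of $I$ and $\nu=\nu(i)$, the coefficients are
$$\lambda_i=\lambda+\sum_{I:\,i\in I^\circ}\pi_I\frac{\chi'(\|u_{I^\circ}\|/w_{k(I)})}{\|u_{I^\circ}\|},$$
$$P_i=\pi_K\frac{\omega'(a_i/w_\nu)}{w_\nu}\big(t_\nu+V_{K_L}-V_{K_R}\big)+\sum_{I:\,r(I)=i}\pi_I\big|\phi'(a_i/w_{k(I)})\big|+\pi_{\{i\}}|\phi_*'(a_i)|.$$
Here $K$ is the node that tests $i$, and terms with $\chi'=0$ are read as zero.

By (10), all terms of $P_i$ are nonnegative, and
$$P_i\ge M2^{\nu/16}\,\pi_K\min\{\omega_i,1-\omega_i\}.\tag{11}$$
Since $\chi'$ vanishes below $100$,
$$0<\lambda_i\le\frac1{100w_J}+\sum_{k>\nu}\frac1{100w_k}\le\frac1{50w_\nu}.$$
If $a_i>5w_\nu$, then $P_i=0$. Otherwise, the component along $e_i$ gives $P_i<1/10+\lambda_ia_i\le1/5$. So $P_i<1/5$ for every $i$.

*Step 2: the search concentrates on one path.* Follow the more likely child at every node, and call the resulting path $I_J\supset\dots\supset I_0$. By (11), the probability that the search leaves this path is at most
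$$\sum_{\nu\ge0}\frac{2^{-\nu/16}}{5M}\le\frac12 .$$
Hence $\pi_{I_k}\ge1/2$ for all $k$. Write $I_0=\{i\}$. By (9) and $a_{n-1}\le1$, we have $i<n$.

*Step 3: the block $u_i$ is large.* Put $\nu=\nu(i)$. The path moves left at the test of $i$, so $a_i\le2w_\nu$. The nodes $I_0,\dots,I_\nu$ all have right endpoint $i$.

Since $w_{k+1}\le2w_k$, the sets $[-2,2]$ and $[-800w_k,-2w_k]\cup[2w_k,4w_k]$ for $0\le k\le\nu$ cover $[-800w_\nu,2w_\nu]$. If $a_i$ lay in this interval, one term of $P_i$ would be at least $1/2$, contrary to Step 1. Therefore
$$\|u_i\|>800w_\nu\ge400w_{\nu+1}.$$

*Step 4: a large block gives a large gradient.* Let $k$ be the largest level with $\|u_{I_k^\circ}\|\ge400w_k$. It exists because $i\in I_{\nu+1}^\circ$.

If $k<J$, take $I=I_{k+1}$. Then $\|u_{I^\circ}\|/w_{k+1}\in[200,400]$, where $\chi'=1$. If $k=J$, take $I$ to be the root, so that $\lambda\ge1/\|u\|$. In both cases,
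$$\|u_{I^\circ}\|\ge200w_{k(I)},\qquad\lambda_j\ge\frac1{2\|u_{I^\circ}\|}\quad\text{for all }j\in I^\circ.$$

Let $\Sigma_j$ be the segment from $0$ to $5w_{\nu(j)}e_j$. We claim that
$$\|\lambda_ju_j-P_je_j\|\ge\lambda_j\operatorname{dist}(u_j,\Sigma_j).$$
If $a_j>5w_{\nu(j)}$, this holds because $P_j=0$. Otherwise, the point of the ray $\mathbb R_+e_j$ nearest to $u_j$ lies in $\Sigma_j$, and the claim follows from $P_j\ge0$.

By (8), every point of $\prod_{j\in I^\circ}\Sigma_j$ has norm at most $5w_{k(I)}$. Thus
$$\|\nabla\Phi(u)+\lambda u\|\ge\frac{\|u_{I^\circ}\|-5w_{k(I)}}{2\|u_{I^\circ}\|}>\frac1{10},$$
a contradiction. ∎

The last lemma shows that only $\Phi_{-1}$ reveals new directions.

**Lemma C.3.** *Let $\varpi\in(0,1]$, $Q\le(n-1)/(4\varpi)$ and $d\ge16R^2n(Q+1)$. Draw the $e_i$ independently and uniformly from the unit sphere. In each of $Q$ rounds, an algorithm chooses a point $u^t$. It then observes a fresh $\zeta_t\sim\mathrm{Bernoulli}(\varpi)$, together with the values and gradients of $\Phi_0,\dots,\Phi_J$ and $\zeta_t\Phi_{-1}$ at $u^t$. With probability at least $1/2$, its output $u^{Q+1}$ satisfies $a_{n-1}\le1$ or $\|u^{Q+1}\|>R$.*

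*Proof.* Call $u$ *$l$-safe* if $\|u\|>2R$, or if $|a_j|<1$ for all $j>l$. The *$l$-truncation* of the construction replaces $e_j$ by $0$ for all $j>l$.

The profiles $\omega$ and $\phi$ are constant on $[-1,1]$, and $\Xi=0$ when $\|u\|>2R$. So near an $l$-safe point, $\Phi_0,\dots,\Phi_J$ agree with their $l$- and $(l+1)$-truncations. By (9), $\Phi_{-1}$ agrees there with its $(l+1)$-truncation.

Put $l_t=\zeta_1+\dots+\zeta_t$. Consider the surrogate run in which round $t$ is answered by the $l_t$-truncation. Condition on the algorithm's seed and on all the $\zeta_t$. The surrogate point $u^t$ is then independent of $e_j$ for every $j>l_{t-1}$.

For a fixed $u$ with $\|u\|\le2R$, Chebyshev's inequality gives $\mathbb P(|\langle e_j,u_j\rangle|\ge1)\le4R^2/d$. By a union bound, with probability at least $3/4$, every surrogate point $u^t$ with $t\le Q+1$ is $l_{t-1}$-safe. On this event the true and surrogate runs coincide, by induction on $t$.

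Finally, Markov's inequality gives $\mathbb P(l_Q\ge n-1)\le1/4$. So the output is $(n-2)$-safe with probability at least $1/2$. ∎

### C.2 The Proof of Theorem 3.2

We choose a small absolute constant $\theta\in(0,1]$ first, and then $c_0$ small in terms of $\theta$. Put
$$\kappa_0=\frac\kappa4,\qquad\gamma=\theta\bar\Gamma,\qquad h=\frac{320\epsilon}{\theta^2\kappa\beta\bar\Gamma},\qquad\alpha=\theta\beta h^2,\qquad D=\frac{\kappa_0\Delta}{32\epsilon}.$$
Then
$$\frac{\gamma\alpha\kappa_0}{h}=80\epsilon,\qquad\gamma\alpha=\Big(\frac{320}\theta\Big)^2\frac\Delta N.\tag{12}$$
Let $n=2^J$ be the largest power of two with $\gamma\alpha An\le\Delta/8$. By (5) we have $n\ge2$. Also $n\le N$ and $n=\Theta(\theta^2N)$.

The variables are $x=(x^{(0)},x')$ and $y=(u^{(0)},u,z)$. Here $x^{(0)},u^{(0)}\in\mathbb R$, $x',u\in\mathbb R^{(n-1)d}$, and $z=(z_{-1},\dots,z_J)$ has one coordinate for each $\Phi_k$.

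Fix a smooth function $S$ with compactly supported derivative such that $S(t)=t$ on $[-2,2]$, $|S|\le3$ and $|S'|\le1$.

**The lower level.** For $-1\le k\le J$, put $c_k=2^{-k/8}$ and $r_k=hw_k$. The vector $c=(c_k)$ has norm at most $3$. Define
$$\psi_k(u)=\frac\alpha{c_k}\big(\Phi_k(u/h)-\Phi_k(0)\big),\qquad E_k(u,z_k)=\frac12\psi_k(u)^2-r_kS\Big(\frac{z_k}{r_k}\Big)\psi_k(u),$$
$$g(x,y)=2\mu\Big[\frac12\|y\|^2-\kappa_0\big\langle x,(u^{(0)},u)\big\rangle+\sum_{k=-1}^JE_k(u,z_k)\Big].$$
Each $E_k$ is a coupling of the kind used in [7, 13], applied at its own scale $r_k$.

By Lemma C.1, for $0\le j\le3$,
$$\|\nabla^j\psi_k\|\le\tau_kr_k^{1-j},\qquad\tau_k:=2A\theta\beta h\,2^{k/4}.$$
These numbers satisfy
$$\sum_k\tau_k=\mathcal O\Big(\frac{\epsilon N^{1/4}}{\theta\kappa\bar\Gamma}\Big)=\mathcal O(c_0/\theta),\qquad\sum_k\frac{\tau_k}{r_k}=2A\theta\beta\sum_k2^{-5k/8}=\mathcal O(\theta\beta).$$
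In particular $\tau_k\le1$, and the Leibniz rule gives
$$\|\nabla^jE_k\|=\mathcal O(\tau_kr_k^{2-j}),\qquad0\le j\le3.\tag{13}$$

Hence $\|\nabla^3g\|=\mathcal O(\theta\rho)\le\rho$ and $\|\sum_k\nabla^2E_k\|\le1/2$. It follows that $g$ is $\mu$-strongly convex in $y$. Since $\kappa\ge6$, we also have $\|\nabla^2g\|\le3\mu+L_g/2\le L_g$.

Consider the point
$$(u^{(0)},u)=\kappa_0x,\qquad z_k=\psi_k(u).$$
There $|z_k|\le r_k$, so $S$ acts as the identity, and direct differentiation gives $\nabla_yg=0$. This point is therefore $y^*(x)$. In particular $y^*(0)=0$. At $y^*(x)$ we have
$$\langle c,z\rangle=\alpha\big(\Phi(u/h)-\Phi(0)\big),\qquad|\langle c,z\rangle|\le\frac\Delta{8\gamma}\le D.\tag{14}$$
The last inequality is equivalent to $16\epsilon\le\theta\kappa\bar\Gamma$, which follows from (5).

**The upper level.** Abbreviate $t=\kappa_0x^{(0)}/D$ and $U=\kappa_0x'/h$. Define
$$f(x,y)=\frac\Delta4(t-1)^2+\gamma D\,S\Big(\frac{u^{(0)}}D\Big)S\Big(\frac{\langle c,z\rangle}D\Big)+\frac{\gamma\alpha\|U\|^2}{400w_J}.\tag{15}$$
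This function does not depend on the hidden vectors. It satisfies $\nabla_yf(0,0)=0$, and $\|\nabla_yf\|=\mathcal O(\gamma)\le\Gamma$ everywhere.

The three terms involve disjoint variables. Their Hessians have norms
$$\frac{512\epsilon^2}\Delta,\qquad\mathcal O\Big(\frac\gamma D\Big)=\mathcal O(\theta L_f),\qquad\mathcal O\Big(\frac{\theta^2\kappa^2\beta\bar\Gamma}{n^{7/8}}\Big)=\mathcal O\Big(\frac{\epsilon^2N^{1/8}}\Delta\Big).$$
The middle estimate uses $\bar\Gamma\le\kappa L_f\Delta/\epsilon$. By (5), all three are at most $L_f$.

**The objective.** By (14),
$$\varphi(x)=\frac\Delta4(t-1)^2+\gamma\alpha\Big[S(t)\big(\Phi(U)-\Phi(0)\big)+\frac{\|U\|^2}{400w_J}\Big].$$
Since $\gamma\alpha|\Phi(U)-\Phi(0)|\le\Delta/8$, we have $\varphi\ge-3\Delta/8$, while $\varphi(0)=\Delta/4$. Thus Assumption 2.1 holds.

We claim that $\|\nabla\varphi(x)\|\ge4\epsilon$ whenever $U$ satisfies the hypothesis of Lemma C.2. If $|t-1|\ge1/2$, then
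$$|\partial_{x^{(0)}}\varphi|\ge\frac{\kappa_0}D\Big(\frac\Delta4-\frac\Delta8\Big)=4\epsilon.$$
Otherwise $S(t)=t\in[1/2,3/2]$. Lemma C.2 with $\lambda=1/(200w_Jt)$, together with (12), gives
$$\|\nabla_{x'}\varphi\|=\frac{\gamma\alpha\kappa_0}h\,t\,\|\nabla\Phi(U)+\lambda U\|\ge4\epsilon.$$

When $\Gamma=\infty$, we may replace $S$ by the identity in (15), leaving $g$ unchanged. Then $f$ is quadratic. The Hessian estimates and the lower bounds on $\|\nabla\varphi\|$ are unchanged. Moreover, $\varphi\ge\frac\Delta4(t-1)^2-\frac\Delta8|t|\ge-3\Delta/8$ still holds.

**The oracle.** Gradients of $f$ are exact. For the lower level, take
$$G(x,y;\zeta)=g(x,y)+2\mu\Big(\frac\zeta\varpi-1\Big)E_{-1}(u,z_{-1}),\qquad\zeta\sim\mathrm{Bernoulli}(\varpi),$$
where $\varpi=\min\{1,(2\rho h^2/\sigma_g)^q\}$, and $\varpi=1$ if $\sigma_g=0$.

This oracle is unbiased, and it is exact if $\varpi=1$. By (13), $\|2\mu\nabla E_{-1}\|=\mathcal O(\theta\rho h^2)\le\rho h^2$. For $\varpi<1$ it follows that
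$$\mathbb E\|\nabla G-\nabla g\|^p\le2\varpi^{1-p}(\rho h^2)^p\le\sigma_g^p.$$

**Counting calls.** The sample $G(\cdot\,;0)$ does not contain $E_{-1}$, and the numbers $\Phi_k(0)$ do not depend on the hidden vectors. So one SFO call can be simulated by one round of Lemma C.3 at the point $u/h$.

Take $d$ as in that lemma. Any algorithm making at most $(n-1)/(4\varpi)$ calls has $\|\nabla\varphi(\hat x)\|\ge4\epsilon$ with probability at least $1/2$. For some fixed choice of the hidden vectors, it therefore has $\mathbb E\|\nabla\varphi(\hat x)\|\ge2\epsilon$.

Finally, $\theta$ is absolute, so $n=\Omega(N)$, and
$$\frac1\varpi=\max\Big\{1,\Big(\frac{\theta^4}{2\cdot320^2}\Big)^qB\Big\}.$$
This proves the theorem. ∎

## Appendix D. Proofs for Section 4

### The Proof of Corollary 4.1

Constants here may depend on the fixed parameters. We have
$$\bar\Gamma\asymp\min\{\Gamma,\epsilon^{-1}\},\qquad N\asymp\bar\Gamma\epsilon^{-2},\qquad B\asymp(\bar\Gamma/\epsilon)^{2q},\qquad\Lambda=\mathcal O(\log\epsilon^{-1}).$$
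The bound (4) becomes $\mathcal O(B+NB+(1+\bar\Gamma)\epsilon^{-2-q})$. If $N\le1$, then $B=\mathcal O(1)$. If $\bar\Gamma\ge1$, then $\bar\Gamma\epsilon^{-2-q}=\mathcal O(NB)$. Hence
$$\mathsf Q(\epsilon,\Gamma)=\mathcal O\big(\epsilon^{-2-q}+\bar\Gamma^{1+2q}\epsilon^{-2-2q}\big).\tag{16}$$

The first term is the known single-level lower bound [16, 1, 12]. It also follows from Appendix C.1. For a small absolute $\theta$, take $g=\mu\|y\|^2/2$ and
$$f(x,y)=\theta L_fh^2\Big[\Phi(x/h)+\frac{\|x/h\|^2}{400w_J}\Big],\qquad h=\frac{40\epsilon}{\theta L_f}.$$
This $f$ is independent of $y$. By Lemma C.1 it is $L_f$-smooth, and its gap is at most $\Delta$ for some $n\asymp\epsilon^{-2}$. Its $\Phi_{-1}$ term has gradient $\mathcal O(\epsilon)$, so that term may be multiplied by $\zeta/\varpi$ with $\varpi\asymp\epsilon^q$. Lemmas C.2 and C.3 now give $\Omega(\epsilon^{-2-q})$.

If $\Gamma<\sqrt\epsilon$, the first term of (16) dominates. If $\Gamma\ge\sqrt\epsilon$, then
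$$N=\Omega(\epsilon^{-3/2}),\qquad\epsilon N^{1/4}/\bar\Gamma=\mathcal O(\epsilon^{1/8}),\qquad\epsilon^2N^{1/4}=\mathcal O(\epsilon^{5/4}).$$
So (5) holds uniformly for small $\epsilon$, and Theorem 3.2 matches the second term. The two terms are equal at $\bar\Gamma=\epsilon^{q/(1+2q)}=\epsilon^{p/(3p-1)}$.

For finite $\Gamma$, both hard families are globally $\Gamma$-Lipschitz in $y$. This gives the last statement. ∎

### The Proof of Corollary 4.2

For fixed $\Gamma>0$, condition (5) holds once $\epsilon$ is small. If $\sigma_g>0$, every term of (4) other than $NB$ is $o(NB)$. Theorems 3.1 and 3.2 therefore give $\Theta_p(NB)$, and the two displayed formulas follow by substitution in (2).

Without noise, $B=0$. For $\Gamma=\infty$ the two theorems then give $\Omega(N)$ and $\mathcal O(N\kappa\Lambda)$, where $N\asymp\epsilon^{-3}$. ∎
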